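# A short proof of a general approximation lower bound in $L^p$ norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Achour, Foucault, Gerchinovitz and Malgouyres [1] bounded from below the error made when a bounded set of functions $F$ is approximated in $L^p(\mu)$ norm by a set $G$. Their bound involves the packing number of $F$ and the fat-shattering dimension of $G$, and its hard part is an entropy theorem of Mendelson. We prove their theorem in full from the definitions, with the explicit constant $c=12p^2$. The proof is a single descent on a weighted sum of shattering probabilities, adapted from work on binary classes. It runs on the measure $\mu$ itself, and needs no reduction to a finite sample, no discretization and no Sauer-type lemma.

## 1 Introduction

A set of functions that approximates many well-separated targets must contain many well-separated elements. This observation becomes a lower bound for neural networks once we know that a large separated set shatters many points. We give a short proof of that fact for separation in $L^p$ norm.

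**Setting and related works.** Let $F$ and $G$ be sets of real-valued functions on a probability space $(\mathcal X,\mu)$, and let $1\le p<+\infty$. The quantity of interest is

$$\Delta:=\sup_{f\in F}\inf_{g\in G}\|f-g\|_{L^p(\mu)}.$$

The main theorem of [1], restated below as Theorem 1, is a lower bound on $\Delta$. Its authors clip the functions of $G$ to the range of $F$ and transfer packings from $F$ to the clipped set. They then invoke Mendelson's bound on $L^p(\mu)$ packing numbers in terms of the fat-shattering dimension [10, Corollary 3.12]. The first two steps take a few lines, and we keep them. The difficulty lies in the packing bound.

**Existing proofs of the packing bound.** The classical way to bound the size of a packing $H$ has four steps.

1. Draw a sample of size about $\varepsilon^{-p}\log|H|$, and show by a union bound that all pairs remain separated on it.
2. Discretize the values of the functions.
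3. Prove a Sauer-type lemma on the sample, by a splitting argument and a count of shattered subsets. This is due to Alon, Ben-David, Cesa-Bianchi and Haussler [3]. Aiyer et al. [2] recently obtained such a lemma from the disambiguation theorem of [4].
4. Solve the resulting inequality, in which $|H|$ appears on both sides through the sample size.

Mendelson and Vershynin [11] save a logarithm by a finer splitting argument, again with extraction of coordinates and discretization. Alon, Hanneke, Moran and Waknine [5] reach the optimal covering radius in $\ell_2$, with three logarithms, using sample compression, fractional covers and $\varepsilon$-nets.

**Main contributions and outline of the paper.** We show that a splitting argument suffices by itself, if shattered sequences are measured instead of counted. Steps 1, 2 and 4 then disappear, and the count in Step 3 reduces to the fact that a probability is at most $1$. Section 2 contains the whole proof, whose only outside tools are Fubini's theorem and Minkowski's inequality. Section 3 discusses consequences. Appendix A, which Theorem 1 does not need, recovers the single logarithm of [11] by the same method.

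**Additional bibliographical remarks.** Several ideas below are borrowed. Shattering probabilities were used by Hanneke [8] in active learning. The inclusion–exclusion step in Lemma 1 is a margin version of the argument of Goel, Hanneke, Moran and Shetty [7, Lemma 4.2], and related weighted potentials appear in [6]. The closest work is by Hanneke and Shaeiri [9, Section 2.1 and Proposition 19], who use weighted shattering to prove a Haussler-type packing bound for binary classes. Finding a balanced split by counting separated pairs comes from [3], and tracking the side that shatters less comes from [4]. Random thresholds are classical for subgraph classes [12]. Our contribution is to combine these ideas into a direct proof for real-valued classes, where a split discards the functions lying within the margin.

**Definitions and notation.** All functions are measurable, $F$ and $G$ are nonempty, and logarithms are natural. We write $\|\cdot\|$ for the $L^p(\mu)$ norm and $u_+=\max\{u,0\}$.

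An *$\varepsilon$-packing* is a set of functions whose pairwise distances exceed $\varepsilon$. The supremum of the sizes of the finite $\varepsilon$-packings contained in $F$ is denoted by $M(\varepsilon,F)$.

For $\gamma>0$, points $x_1,\dots,x_k$ are *$\gamma$-shattered* by $G$ if there are thresholds $t_1,\dots,t_k$ with the following property: for each $\sigma\in\{-1,1\}^k$, some $g\in G$ satisfies $\sigma_i(g(x_i)-t_i)\ge\gamma$ for all $i$. Such points are necessarily distinct. The supremum of the possible $k\ge0$ is $\operatorname{fat}_\gamma(G)$. The pseudo-dimension $\operatorname{Pdim}(G)$ is defined in the same way with the alternatives $g(x_i)\ge t_i$ and $g(x_i)<t_i$. Hence $\operatorname{fat}_\gamma(G)\le\operatorname{Pdim}(G)$.

## 2 The approximation lower bound in $L^p(\mu)$ norm

### 2.1 Main result

We read $0\cdot\log^2(0)$ as $0$, and $P^{-1/\alpha}\log^{-2/\alpha}(P)$ as $+\infty$ if $P\le1$.

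**Theorem 1** ([1, Theorem 1], with an explicit constant). *Fix $1\le p<+\infty$, a probability space $(\mathcal X,\mu)$ and reals $a<b$. Suppose that the functions in $F$ take values in $[a,b]$, and that $\operatorname{fat}_\gamma(G)$ is finite for every $\gamma>0$. With $c=12p^2$,*

$$\Delta\ \ge\ \inf\left\{\varepsilon>0:\ \log M(3\varepsilon,F)\le c\,\operatorname{fat}_{\varepsilon/32}(G)\,\log^2\!\left(\frac{2\operatorname{fat}_{\varepsilon/32}(G)}{\varepsilon/(b-a)}\right)\right\}.\tag{1}$$

*Suppose moreover that $P=\operatorname{Pdim}(G)$ is finite, and that $\log M(\varepsilon,F)\ge c_0\varepsilon^{-\alpha}$ for $0<\varepsilon\le\varepsilon_0$, where $c_0,\varepsilon_0,\alpha>0$. Then*

$$\Delta\ \ge\ \min\left\{\varepsilon_1,\ c_1P^{-1/\alpha}\log^{-2/\alpha}(P)\right\},\tag{2}$$

*where $c_1,\varepsilon_1>0$ are determined by $b-a$, $p$, $c_0$, $\varepsilon_0$ and $\alpha$.*

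The proof gives slightly more: the factor $\operatorname{fat}_{\varepsilon/32}(G)$ inside the logarithm in (1) can be dropped.

### 2.2 Proof of Theorem 1

We first define a potential, then use it to bound packings, and finally deduce the theorem.

Fix a finite set $H$ of functions from $\mathcal X$ to $[0,1]$, a margin $\gamma>0$ and a weight $w>0$. Let $d=\operatorname{fat}_\gamma(H)$. A *cut* is a pair $z=(x,t)\in\mathcal X\times[0,1]$. Cuts are drawn from $\nu$, the product of $\mu$ and the Lebesgue measure. A cut gives each $B\subset H$ two disjoint *sides*,

$$B_z^+=\{h\in B: h(x)\ge t+\gamma\},\qquad B_z^-=\{h\in B: h(x)\le t-\gamma\}.$$

Say that $B$ *shatters* $(z_1,\dots,z_k)$ if, however one side of each $z_i$ is chosen, some $h\in B$ lies in all the chosen sides. For $k=0$ this means $B\ne\emptyset$. The event is measurable because $B$ is finite. Let $\rho_k(B)$ be its probability for $k$ independent cuts, and set

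$$Z(B)=\sum_{k\ge0}w^k\rho_k(B).$$

Since $\rho_k(B)\le 1$ always, and $\rho_k(B)=0$ for $k>d$, every nonempty $B\subset H$ satisfies

$$1\le Z(B)\le(1+w)^d.\tag{3}$$

**Lemma 1.** *For every nonempty $B\subset H$ and every measurable set $A$ of cuts,*

$$Z(B)\ \ge\ 1+w\int_A\bigl(Z(B_z^+)+Z(B_z^-)-Z(B)\bigr)\,d\nu(z).$$

*Proof.* The set $B$ shatters $(z,z_1,\dots,z_k)$ exactly when both $B_z^+$ and $B_z^-$ shatter $(z_1,\dots,z_k)$. For fixed $z$, each of these two events implies that $B$ shatters $(z_1,\dots,z_k)$, so their union has probability at most $\rho_k(B)$. By inclusion–exclusion and integration over $z\in A$,

$$\rho_{k+1}(B)\ \ge\ \int_A\bigl(\rho_k(B_z^+)+\rho_k(B_z^-)-\rho_k(B)\bigr)\,d\nu(z).$$

Multiply by $w^{k+1}$, sum over $k\ge0$, and add $\rho_0(B)=1$. ∎

**Proposition 1.** *Suppose that $H$ is a nonempty $\varepsilon$-packing with $2\gamma<\varepsilon\le1$, and let $\delta=(\varepsilon-2\gamma)^p$. Then*

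$$\log|H|\le3\,\operatorname{fat}_\gamma(H)\,\log^2(7/\delta).$$

*Proof.* Take $w=6/\delta$, and let $B\subset H$ have $n\ge2$ elements.

*Many cuts have two large sides.* Let $h\ne h'$ be in $B$. At a point $x$, the thresholds that put $h$ and $h'$ on opposite sides have total length $u(x)=(|h(x)-h'(x)|-2\gamma)_+\le1$. A random cut therefore does so with probability

$$\int u\,d\mu\ \ge\ \|u\|^p\ \ge\ (\|h-h'\|-2\gamma)^p\ \ge\ \delta.$$

Let $m(z)=\min\{|B_z^+|,|B_z^-|\}$. Summing over pairs gives

$$\delta\binom n2\ \le\ \int|B_z^+|\,|B_z^-|\,d\nu(z)\ \le\ (n-1)\int m\,d\nu .$$

So $m$ has mean at least $\delta n/2$. As $m\le n/2$, the set $A=\{z: m(z)\ge\delta n/4\}$ has $\nu(A)\ge\delta/2$.

*One of these sides has a smaller potential.* If both sides of every $z\in A$ had potential above $\frac23Z(B)$, Lemma 1 would give

$$Z(B)\ \ge\ 1+\frac6\delta\cdot\frac\delta2\cdot\frac{Z(B)}3\ =\ 1+Z(B),$$

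which is impossible. Hence $B$ has a nonempty proper subset $B'$ with

$$|B'|\ge\tfrac\delta4|B|\qquad\text{and}\qquad Z(B')\le\tfrac23Z(B).$$

*Descent.* Start from $H$ and repeat this step until one function remains, say after $j$ steps. Then $|H|\le(4/\delta)^j$. By (3), we also have $(3/2)^j\le Z(H)\le(7/\delta)^d$. The claim follows because $1/\log(3/2)<3$. ∎

*Proof (of Theorem 1).* Applying $y\mapsto(y-a)/(b-a)$ to all function values divides distances and margins by $b-a$, and preserves the pseudo-dimension. We may thus assume $[a,b]=[0,1]$.

**Part 1.** To prove (1), we check that every $\varepsilon>\Delta$ belongs to the set on its right-hand side. If $\varepsilon\ge1/3$, this holds because $M(3\varepsilon,F)=1$. So let $\Delta<\varepsilon<1/3$, and put $\gamma=\varepsilon/32$.

Take a $3\varepsilon$-packing $f_1,\dots,f_N$ in $F$. Choose $g_i\in G$ with $\|f_i-g_i\|<\varepsilon$, and let $h_i=\min\{1,(g_i)_+\}$. Since $|f_i-h_i|\le|f_i-g_i|$ pointwise, $H=\{h_1,\dots,h_N\}$ is an $\varepsilon$-packing of size $N$.

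The thresholds of any set $\gamma$-shattered by $H$ lie in $[0,1]$. For such a threshold $t$, the inequalities $h_i(x)\ge t+\gamma$ and $h_i(x)\le t-\gamma$ each imply the same inequality for $g_i$. Thus $\operatorname{fat}_\gamma(H)\le\operatorname{fat}_\gamma(G)$.

Apply Proposition 1. Here $\delta=(15\varepsilon/16)^p$, so $7/\delta\le(8/\varepsilon)^p\le(2/\varepsilon)^{2p}$. Taking the supremum over $N$ yields

$$\log M(3\varepsilon,F)\ \le\ 12p^2\,\operatorname{fat}_{\varepsilon/32}(G)\,\log^2(2/\varepsilon).\tag{4}$$

The dimension is either $0$ or at least $1$, so (4) implies the inequality inside (1).

**Part 2.** Let $K=48p^2\,3^\alpha/c_0$. For $\Delta<\varepsilon<\min\{1,\varepsilon_0\}/3$, combine (4) with the assumption on $F$ and the bound $\log(2/\varepsilon)\le2\log(1/\varepsilon)$. This gives

$$\varepsilon^{-\alpha}\le KP\log^2(1/\varepsilon).\tag{5}$$

Choose $0<\varepsilon_1\le\min\{1,\varepsilon_0\}/3$, depending only on $K$, $\alpha$ and $\varepsilon_0$, such that $K\log^2(1/\varepsilon)\le\varepsilon^{-\alpha/2}$ on $(0,\varepsilon_1)$. If $\Delta\ge\varepsilon_1$, then (2) holds.

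Otherwise, let $\varepsilon\in(\Delta,\varepsilon_1)$. By (5), $P\ge\varepsilon^{-\alpha/2}>1$, so $\log(1/\varepsilon)\le\frac2\alpha\log P$. Substituting into (5) gives $\varepsilon^{-\alpha}\le4K\alpha^{-2}P\log^2P$. Letting $\varepsilon$ decrease to $\Delta$ proves (2) with $c_1=(\alpha^2/(4K))^{1/\alpha}$. ∎

**Remark 1** (Comparison with existing proof strategies). On a finite sample, one balanced cut is enough to double the number of shattered sets. That number grows with the sample, whose size must then be controlled. Under $\nu$, one cut has measure zero, but the same count of pairs gives a set of balanced cuts of measure at least $\delta/2$. The weight $w$ compensates for this measure. It does not depend on $|H|$, which is why no implicit inequality in $|H|$ arises.

## 3 Conclusion and other applications

Theorem 1 follows from one inclusion–exclusion inequality and one count of pairs. The lower bounds of [1] for piecewise-polynomial networks come from inserting known pseudo-dimension and packing estimates into (2). This includes the bounds for Hölder balls, monotonic functions and the Barron space. Those deductions are unchanged, and no longer depend on [10].

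Lemma 1 also gives a packing bound with a single logarithm. Bounds of this form are due to Mendelson and Vershynin [11]. We include one because its proof, given in Appendix A, is again short.

**Proposition 2.** *Let $0<\varepsilon\le1$, and let $H$ be a nonempty finite $\varepsilon$-packing of $[0,1]$-valued functions. Then*

$$\log|H|\le2^{p+2}\,\operatorname{fat}_{\varepsilon/8}(H)\,\log\bigl(1+2p(4/\varepsilon)^p\bigr).$$

Using it in place of Proposition 1 turns $\log^2$ into $\log$ in (4), and $\log^{-2/\alpha}$ into $\log^{-1/\alpha}$ in (2), with different constants.

## Appendix A. Removing one logarithm: proof of Proposition 2

The idea of comparing tails on either side of a median comes from [11]. Take

$$\gamma=\varepsilon/8,\qquad\theta=2^{-p-2},\qquad w=2p(4/\varepsilon)^p.$$

Let $B$ minimize $Z(B)/|B|^\theta$ among the nonempty subsets of $H$. If $B$ is a singleton, the minimum equals $1$. Then $|H|^\theta\le Z(H)\le(1+w)^d$, which is the claim. We assume $|B|\ge2$ and derive a contradiction.

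Set $q_\pm(z)=|B_z^\pm|/|B|$ and $\psi=(q_+^\theta+q_-^\theta-1)_+$. By minimality, $Z(B_z^\pm)\ge q_\pm(z)^\theta Z(B)$. Lemma 1 with $A=\{\psi>0\}$ then gives

$$w\int\psi\,d\nu<1.\tag{6}$$

The same formulas define $\psi(x,t)$ for all real $t$. It vanishes for $t\notin[0,1]$, since one side is then empty.

Draw $h$ uniformly from $B$. Let $v(x)$ be the lower median of $h(x)$, which is measurable in $x$. Fix $x$ and $s\in[0,1]$. At $t=v(x)+s+\gamma$ we have $q_-\ge1/2$, so

$$q_-^\theta\ge1+\theta\log q_-\ge1-2\theta(1-q_-).$$

Together with $q_+^\theta\ge q_+$, this gives

$$\psi\bigl(x,v(x)+s+\gamma\bigr)\ \ge\ \mathbb P\bigl(h(x)-v(x)\ge s+2\gamma\bigr)-2\theta\,\mathbb P\bigl(h(x)-v(x)>s\bigr).$$

The symmetric inequality holds at $t=v(x)-s-\gamma$, with $v(x)-h(x)$ in place of $h(x)-v(x)$. Add the two, multiply by $ps^{p-1}\le p$, and integrate over $s\in[0,1]$ and $x\sim\mu$. With $D=|h(x)-v(x)|$, and expectations over both $h$ and $x$, we obtain

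$$p\int\psi\,d\nu\ \ge\ \mathbb E(D-2\gamma)_+^p-2\theta\,\mathbb E D^p.$$

Let $R=(\mathbb E D^p)^{1/p}$. Distinct $h,h'\in B$ satisfy $\|h-v\|+\|h'-v\|>\varepsilon$. Averaging over pairs and using Jensen's inequality gives $R\ge\varepsilon/2=4\gamma$. By Minkowski's inequality,

$$p\int\psi\,d\nu\ \ge\ (R-2\gamma)^p-2\theta R^p\ \ge\ \tfrac12(R/2)^p\ \ge\ \tfrac12(\varepsilon/4)^p\ =\ \frac pw.$$

This contradicts (6). ∎
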